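\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\allowdisplaybreaks
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newcommand{\MV}{\mathrm{MaxVar}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathrm{var}}

\title{The Minimax Unbiased Local Differential Privacy Mechanism on an Interval Is Piecewise Elementary at Every Privacy Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A device holds a number in $[-1,1]$ and must release an unbiased estimate of it under $\epsilon$-local differential privacy (LDP). Which mechanism has the smallest worst-case variance? The literature gives the exact answer for $\epsilon\le0.712$ and numerical bounds for larger budgets. We characterize the optimum for every $\epsilon>0$. We do the same for every limit $N\ge2$ on the number of outputs, when the device and the server share a random seed. The optimal decoder consists of finitely many pieces of the form $c+P(u)e^{2\lambda u}+R(u)e^{-2\lambda u}$, with polynomials $P$ and $R$. Its parameters are fixed implicitly by necessary and sufficient conditions. It is unique in the sense that every other optimal mechanism is at least as noisy at every input, under every convex loss. With a shared seed, each $N\ge2$ is the least number of outputs that attains the unrestricted optimum on some interval of budgets. As $\epsilon\to\infty$, this number is asymptotic to about $0.759e^{\epsilon/3}$, and the optimal variance to about $1.222e^{-2\epsilon/3}$. We also give the best three-output mechanism with a shared seed explicitly for all $\epsilon\ge4$.
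\end{abstract}

\medskip
In federated learning with local differential privacy (LDP), each device perturbs bounded gradient coordinates and a server averages the reports. If the reports are unbiased, the error of the average is governed by their variance. The basic design problem is therefore to perturb one number $x\in[-1,1]$ without bias and with the least worst-case variance. We write $V_\infty(\epsilon)$ for this least value.

\textbf{Existing LDP mechanisms.} Three lines of work lead to our question.
\begin{itemize}
\item \textbf{Mechanisms of a prescribed shape.} \texttt{Duchi}~\cite{duchi} has two outputs, and \texttt{PM}~\cite{wang} has a three-piece density. Zhao \textit{et al.}~\cite{zhao} improve on them with \texttt{Three-Outputs}, \texttt{PM-OPT}, \texttt{PM-SUB} and the hybrid \texttt{HM-TP}. They leave the optimal mechanism open. They also suggest that three, four, five or more outputs may each be optimal for some range of $\epsilon$.
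\item \textbf{Numerical mechanisms.} Baek \textit{et al.}~\cite{baek} solve a cone program on a grid of inputs. Their upper and lower bounds converge to $V_\infty(\epsilon)$ as the grid is refined.
\item \textbf{An exact optimum for small $\epsilon$.} Park \textit{et al.}~\cite{park} determine $V_\infty(\epsilon)$ for $\epsilon\le\epsilon_0\approx0.7123$. They pose larger budgets as an open problem.
\end{itemize}

\textbf{Why larger budgets are harder.} The mechanism of~\cite{park} has the same variance at all inputs. In general the variance reaches its maximum only on an unknown set of inputs, and the conditions at different inputs are coupled. This is a free boundary problem. Convexity alone does not prevent the unknown set from having infinitely many components. Nor does it give uniqueness, since the variance is affine in the mechanism. We settle both points, and we integrate the nonlinear optimality equations in elementary functions.

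\begin{table}[t]
\centering
\caption{Results on the least worst-case variance $V_\infty(\epsilon)$ of unbiased $\epsilon$-LDP mechanisms on $[-1,1]$.}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Work & Range of $\epsilon$ & Result\\ \hline
\cite{duchi,wang,zhao} & all & upper bounds\\ \hline
\cite{baek} & all & converging numerical bounds\\ \hline
\cite{park} & $\epsilon\le0.712$ & exact optimum, closed form\\ \hline
Theorem~\ref{thm:main} & all & exact optimum, finitely many\\
& & implicit parameters, uniqueness\\ \hline
\end{tabular}
\end{table}

\textbf{Contributions.} Table~\ref{tab} places our main result among earlier ones. Outputs are always counted given a random seed that the device shares with the server.
\begin{itemize}
\item For every $\epsilon>0$ and every number of outputs, finite or not, the optimum is attained by a mechanism \texttt{WM-OPT} whose decoder has finitely many exponential-polynomial pieces. We give conditions that determine it, and we show that it dominates every other optimal mechanism at every input (Theorem~\ref{thm:main}). We do not bound the number of pieces, and in general we have no closed form for their endpoints.
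\item We find the least number of outputs that attains $V_\infty(\epsilon)$. Every $N\ge2$ occurs on an interval of budgets, so the suggestion of~\cite{zhao} is correct once a seed is shared. We also find the sharp asymptotics for large $N$ and $\epsilon$ (Theorem~\ref{thm:outputs}).
\item For three outputs and all $\epsilon\ge4$, we reduce the conditions to one scalar equation (Theorem~\ref{thm:three}).
\end{itemize}

\textbf{Organization.} Sections~\ref{sec:pre}--\ref{sec:problem} contain definitions, related work and the problem. Section~\ref{sec:single} derives the optimal mechanism, and Section~\ref{sec:outputs} studies its number of outputs. Section~\ref{sec:conc} lists open questions. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\begin{defn}
A mechanism is a family $(Q_x)_{x\in[-1,1]}$ of laws of a real report $Y$. It is $\epsilon$-LDP if $Q_x\le e^\epsilon Q_{x'}$ for all $x,x'$. It is unbiased if $\mathbb E[Y|x]=x$ for all $x$. Its worst-case variance is $\MV(Q)=\sup_x\mathrm{Var}[Y|x]$.
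\end{defn}

All mechanisms below are unbiased, $\epsilon$-LDP with $0<\epsilon<\infty$, and of finite variance. For a real number $\ell>1$ we put
\begin{equation}
\delta=\frac1{e^\epsilon-1},\qquad \lambda=\frac1{1+\delta\ell}.
\end{equation}
Thus $e^\epsilon=(1+\delta)/\delta$. The map $\ell\mapsto\lambda\ell$ is an increasing bijection from $(1,\infty)$ onto $(1/(1+\delta),1/\delta)$. Primes and subscripts on $\lambda$ follow those on $\ell$. A function $q$ on $(0,\ell)$ is called \emph{odd} if $q(\ell-u)=-q(u)$. We write $\one_s$ for the indicator of the \emph{window} $[s,s+1]$.

\section{Related Work}\label{sec:related}

Kairouz \textit{et al.}~\cite{kov} show that two-level mechanisms are optimal for many problems on finite alphabets. Asi \textit{et al.}~\cite{asi} identify the optimal unbiased mechanism on a sphere, where symmetry makes all inputs equally hard. Optimal randomizers for finitely many numeric inputs and a known prior are studied in~\cite{mvu,ghazi,bada}. Shared randomness is used to shorten private messages in~\cite{chen,isik,nam}, and to reduce the variance of non-private quantizers in~\cite{bmv}.

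The closest work is~\cite{park}. Its dithered sign mechanism is the case $\ell=2$ of our construction, and the function $G$ in the proof of Lemma~\ref{lem:slope} is a dual certificate of the kind used there. The gaps in the output range that we prove in Lemma~\ref{lem:system} are visible in the computations of~\cite{baek}.

Our preparatory reduction in Section~\ref{sec:window} combines known ideas. The two sides of an envelope correspond to the privacy blanket~\cite{balle} and to maximal leakage~\cite{issa}. A window of quantiles is the shadow of an atom in the sense of Beiglb\"ock and Juillet~\cite{bj}, and Algorithm~\ref{alg} is a form of dithering. Our finiteness theorem plays the same role as Smith's theorem on the amplitude-limited Gaussian channel~\cite{smith}: it shows that an infinite-dimensional optimum has finitely many parameters. Its proof adapts the monotonicity formula of Weiss~\cite{weiss}, which Savin and Yu~\cite{sy} apply to systems of membranes.

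\section{Problem Formation}\label{sec:problem}

\begin{defn}
In an $N$-output mechanism, the device and the server share a seed $T$ whose law does not depend on $x$. The device sends one of at most $N$ symbols $I$, where
\[
\mathbb P[I=i|x,T]\le e^\epsilon\,\mathbb P[I=i|x',T]
\]
for all $i,x,x'$ and all values of $T$. The report $Y$ is a function of $(I,T)$.
\end{defn}

Such a mechanism is a hybrid, in the sense of~\cite{wang,zhao}, in which the choice of component is public. Privacy holds given the seed, while mean and variance are averaged over it. The seed may have any distribution.

For $N\ge2$, let $V_N(\epsilon)$ be the infimum of $\MV$ over $N$-output mechanisms. The value $N=\infty$ means that all mechanisms are allowed. By~\cite[Lemma 2.2]{park}, $V_\infty(\epsilon)/n$ is also the minimax squared error for the mean of $n$ inputs, when the devices use a common mechanism and the server uses any unbiased estimator.

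\section{The Optimal Mechanism for a Single Numeric Attribute}\label{sec:single}

\subsection{Window Mechanisms}\label{sec:window}

An \emph{envelope of size $\ell>1$} for $Q$ is a measure $\nu$ on $\mathbb R$ of mass $\ell$ such that
\begin{equation}\label{eq:env}
\lambda\delta\,\nu\le Q_x\le\lambda(1+\delta)\,\nu\quad\text{for all }x.
\end{equation}
If we mix mechanisms, the same mixture of the measures $\lambda\nu$ gives an envelope of the result.

\begin{lem}\label{lem:env}
Every mechanism has an envelope. Every $N$-output mechanism has one of size at most $N$.
\end{lem}
\begin{proof}See Appendix~\ref{app:env}.\end{proof}

For $q\in L^2(0,\ell)$ and $0\le s\le\ell-1$, let $U$ have density $\lambda(\delta+\one_s)$ on $(0,\ell)$. Let $x(s)$ and $V(s)$ be the mean and variance of $q(U)$. If $x(\cdot)$ takes every value in $[-1,1]$, we call $q$ a \emph{decoder}. Its \emph{window mechanism} chooses $s$ with $x(s)=x$ and reports $q(U)$. The image of Lebesgue measure under $q$ is an envelope of size $\ell$. For instance, \texttt{PM}, \texttt{PM-OPT} and \texttt{PM-SUB} have linear decoders.

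\begin{algorithm}[h]
\caption{Window Mechanism with Decoder $q$.}\label{alg}
\KwIn{$x\in[-1,1]$.}
Share a seed $T\in(0,1)$ with density $\lambda(1+\delta n(t))$, where $n(t)=\lceil\ell-t\rceil$\;
The device finds $s$ with $x(s)=x$ and sets $i_0=\lceil s-T\rceil$\;
It sends $I=i\in\{0,\dots,n(T)-1\}$ with probability $(\delta+\one\{i=i_0\})/(1+\delta n(T))$\;
The server returns $Y=q(T+I)$\;
\end{algorithm}

In Algorithm~\ref{alg}, $T+I$ has density $\lambda(\delta+\one_s)$, and Line 3 is $\epsilon$-LDP randomized response. So a window mechanism is an $\lceil\ell\rceil$-output mechanism.

\begin{lem}\label{lem:dom}
Let $Q$ have an envelope $\nu$ of size $\ell$, and let $q$ be the nondecreasing function on $(0,\ell)$ that maps Lebesgue measure to $\nu$. Then $q$ is a decoder. At every input, its window mechanism has no larger $\mathbb E\psi(Y)$ than $Q$, for every convex $\psi:\mathbb R\to\mathbb R$. If the two variances at an input agree, so do the two laws.
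\end{lem}
\begin{proof}See Appendix~\ref{app:dom}.\end{proof}

For odd $q$ we have $x(s)=\lambda\int_s^{s+1}q$ and
\begin{equation}\label{eq:V}
V(s)=\lambda\delta\int_0^\ell q^2+\delta\ell\,x(s)^2+\lambda\,\var_s(q),
\end{equation}
where $\var_s$ is the variance under the uniform law on $[s,s+1]$. Let $v(\ell)$ be the infimum of $\MV$ over mechanisms that have an envelope of size $\ell$.

\begin{lem}\label{lem:fixed}
Among odd $q\in L^2(0,\ell)$ with $x(\ell-1)=1$, the quantity $\max_sV(s)$ has a unique minimizer $q_\ell$, and its minimum is $v(\ell)$. This $q_\ell$ is nondecreasing and has $|x(s)|<1$ for $0<s<\ell-1$. No other odd nondecreasing decoder on $(0,\ell)$ attains $v(\ell)$. Moreover, $v$ is convex as a function of $\lambda\ell$, and $v(\ell)>v(2)$ for $\ell<2$.
\end{lem}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

Lemmas~\ref{lem:env} and~\ref{lem:fixed} and Algorithm~\ref{alg} give
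\begin{equation}\label{eq:VN}
V_N(\epsilon)=\inf\{v(\ell):2\le\ell\le N\}.
\end{equation}

\subsection{The Optimality System}

From now on $\ell\ge2$. Consider triples $(q,\pi,v)$, where $q\in L^2(0,\ell)$ is odd with $x(\ell-1)=1$, $\pi$ is a symmetric probability measure on $[0,\ell-1]$, and $v$ is a number. The measure $\pi$ acts as a least favorable prior. Put $W(u)=\delta+\pi([u-1,u])$. The \emph{optimality system} is
\begin{align}
&V(s)\le v\text{ for all $s$, with equality on }\operatorname{supp}\pi,\label{S1}\\
&W(u)q(u)=\int_{[u-1,u]}x\,d\pi+\frac v2\big(\one_{\ell-1}(u)-\one_0(u)\big)\label{S2}
\end{align}
for almost every $u$. We call $s$ a \emph{contact point} if $V(s)=v$. Define
\[
r(s)=\frac{q(s+1)-q(s)}2,\quad \xi(s)=\frac{q(s+1)+q(s)}2-x(s).
\]
Differentiating the first two moments of $q(U)$ gives
\begin{equation}\label{eq:der}
x'=2\lambda r,\qquad V'=4\lambda r\xi.
\end{equation}

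\begin{lem}\label{lem:system}
The optimality system has exactly one solution. In it $q=q_\ell$ and $v=v(\ell)$, and the following hold.
\begin{enumerate}
\item[(a)] The decoder $q$ jumps at $1$ and $\ell-1$, and is Lipschitz on each remaining interval.
\item[(b)] At every contact point in $(0,\ell-1)$, $r>0$ and $\xi=0$.
\item[(c)] The measure $\pi$ has an atom of mass $p_0>0$ at each endpoint, and a density $\rho\le4$ in between. With $\rho=0$ outside $(0,\ell-1)$, almost everywhere
\begin{equation}\label{eq:ode}
\begin{aligned}
W(u)q'(u)&=r(u)\rho(u)+r(u-1)\rho(u-1),\\
W'(u)&=\rho(u)-\rho(u-1).
\end{aligned}
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:system}.\end{proof}

One more equation selects $\ell$. From the solution, form
\begin{gather*}
p_1=\int_0^1\rho,\qquad b_0=p_0+\frac v2,\qquad b_1=-\int_0^1x\rho,\\
S=v+\int x^2d\pi,
\end{gather*}
and put
\begin{equation}\label{eq:Gamma}
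\Gamma(\ell)=\delta S-\frac{b_0^2}{\delta+p_0}-\frac{b_1^2}{\delta+p_1}+\frac{(b_0+b_1)^2}{\delta+p_0+p_1}.
\end{equation}

\begin{lem}\label{lem:slope}
The functions $v$ and $\Gamma$ are jointly continuous in $(\ell,\epsilon)\in[2,\infty)\times(0,\infty)$. For all $\ell,\ell'\ge2$,
\begin{equation}\label{eq:slope}
v(\ell')\ge v(\ell)+\lambda'\,\Gamma(\ell)\,(\ell'-\ell).
\end{equation}
\end{lem}
\begin{proof}See Appendix~\ref{app:slope}.\end{proof}

\subsection{Solving the System}

The main step is to show that contact intervals cannot accumulate.

\begin{lem}\label{lem:finite}
The contact set is a finite union of points and closed intervals.
\end{lem}
\begin{proof}See Appendix~\ref{app:finite}.\end{proof}

To integrate~\eqref{eq:ode}, we use the seed $t$ as time. For $0\le i<n=n(t)$, put $y_i(t)=q(t+i)$ and $W_i(t)=W(t+i)$. For $1\le j<n$, let $x_j,r_j,\xi_j,\rho_j$ be the values of $x,r,\xi,\rho$ at $t+j-1$. We call $j$ the \emph{link} between $y_{j-1}$ and $y_j$. Then $r_j=(y_j-y_{j-1})/2$, and with $\rho_0=\rho_n=0$,
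\begin{equation}\label{eq:chain}
\begin{gathered}
W_iy_i'=r_i\rho_i+r_{i+1}\rho_{i+1},\\
W_i'=\rho_{i+1}-\rho_i,\qquad x_j'=2\lambda r_j.
\end{gathered}
\end{equation}
By Lemma~\ref{lem:finite}, finitely many points cut $(0,1)$ into intervals on which $n$ is constant and each link is always or never in contact. On such an interval, a value $y_i$ with no adjacent contact link is constant. The other values form maximal runs joined by contact links. The equations of a run are nonlinear, but a change of variables makes them linear.

\begin{lem}\label{lem:form}
Relabel a maximal run as $y_0,\dots,y_k$. Then $\overline W=\sum_{i=0}^kW_i$ is constant, and
\begin{equation}\label{eq:form}
y_i(t)=c+P_i(t)e^{2\lambda t}+R_i(t)e^{-2\lambda t}.
\end{equation}
Here $c$ is a constant, and $P_i,R_i$ are polynomials with $P_0=R_k=0$ and, for $1\le j\le k$,
\begin{equation}\label{eq:rec}
P_j'=-P_{j-1}'-4\lambda P_{j-1},\quad R_{j-1}'=-R_j'+4\lambda R_j.
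\end{equation}
The weights are given by
\begin{equation}\label{eq:weights}
A_j:=\sum_{i<j}W_i=\overline W\,\frac{(P_j-P_{j-1})e^{2\lambda t}}{y_j-y_{j-1}},\quad \rho_j=A_j'.
\end{equation}
Conversely, if $y_0<\dots<y_k$, these formulas solve~\eqref{eq:chain} on the run, with $x_j=(y_{j-1}+y_j)/2$.
\end{lem}
\begin{proof}See Appendix~\ref{app:form}.\end{proof}

\subsection{The \texttt{WM-OPT} Mechanism}

Lemma~\ref{lem:fixed} gives uniqueness for a fixed size and a symmetric envelope. The finite structure lets us remove both restrictions by a counting argument.

\begin{lem}\label{lem:unique}
Let $\ell_0$ attain the infimum in~\eqref{eq:VN}, and let $\nu_0$ be the image of Lebesgue measure under $q_{\ell_0}$. If a mechanism with $\MV=v(\ell_0)$ has an envelope $\nu_1$ of size at most $N$, then $\nu_1=\nu_0$.
\end{lem}
\begin{proof}See Appendix~\ref{app:unique}.\end{proof}

\begin{thm}\label{thm:main}
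Let $0<\epsilon<\infty$ and $N\in\{2,3,\dots,\infty\}$. The number
\[
\ell^*(\epsilon)=\min\{\ell\ge2:\Gamma(\ell)\ge0\}
\]
exists, and if it exceeds $2$ it is the only zero of $\Gamma$. Put $\ell=\min\{N,\ell^*\}$. Let $(q,\pi,v)$ be the unique solution of~\eqref{S1}--\eqref{S2}, and let \texttt{WM-OPT} be Algorithm~\ref{alg} with decoder $q$.
\begin{enumerate}
\item[(i)] $V_N(\epsilon)=v$, and \texttt{WM-OPT} attains this value.
\item[(ii)] Finitely many points cut $(0,\ell)$ into intervals on each of which
\[
q(u)=c+P(u)e^{2\lambda u}+R(u)e^{-2\lambda u},
\]
with polynomials $P,R$ of degree at most $\lceil\ell\rceil-2$. The inputs of largest variance include $\pm1$ and form a finite union of points and intervals.
\item[(iii)] Let $Y$ be the report of \texttt{WM-OPT}, and $\widetilde Y$ that of any $N$-output mechanism that attains $V_N(\epsilon)$. Then $\mathbb E[\psi(Y)|x]\le\mathbb E[\psi(\widetilde Y)|x]$ for every $x$ and every convex $\psi$.
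\item[(iv)] $V_N(\epsilon)=V_\infty(\epsilon)$ if and only if $N\ge\ell^*(\epsilon)$.
\end{enumerate}
\end{thm}

\begin{proof}
The function $v$ is continuous on $[2,\infty)$, and $v(\ell)>\delta\ell$ by~\eqref{eq:V}. So it has a minimizer $\ell^*$, which is unique by Lemma~\ref{lem:unique}. Taking $\ell'=\ell^*$ in~\eqref{eq:slope} shows that $\Gamma<0$ on $[2,\ell^*)$ and $\Gamma>0$ on $(\ell^*,\infty)$. Continuity of $\Gamma$ gives the stated description of $\ell^*$.

By convexity in $\lambda\ell$, $v$ is strictly decreasing on $[2,\ell^*]$. With~\eqref{eq:VN}, this proves (i) and (iv). Part (ii) follows from Lemmas~\ref{lem:system}, \ref{lem:finite} and~\ref{lem:form}, because~\eqref{eq:rec} gives $\deg P_i<i$ and $\deg R_i<k-i$. Part (iii) follows from Lemmas~\ref{lem:env}, \ref{lem:unique} and~\ref{lem:dom}.
\end{proof}

Thus at every budget the optimal mechanism and its certificate $\pi$ are described by finitely many real numbers. To certify a candidate built from~\eqref{eq:form}--\eqref{eq:weights}, one checks the optimality system and the value of $\Gamma$. No grid is involved.

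\begin{rem}
For $\ell=2$ there is one link, and $q(u)=e^{\lambda(2u-3)}/\sinh\lambda$ on $(1,2)$. This gives $v(2)=\lambda^{-1}\coth\lambda-1$ and $\Gamma(2)=(\delta-\lambda^{-1}\tanh\lambda)/\sinh^2\lambda$. The condition $\Gamma(2)\ge0$ reads $(e^\epsilon+1)\tanh\lambda\le1$. We recover both the value and the threshold $\epsilon_0$ of~\cite{park}.
\end{rem}

\section{The Number of Outputs}\label{sec:outputs}

\subsection{Every Number of Outputs Has Its Range}

For $0<\theta\le\pi/2$, put
\[
J(\theta)=\int_0^\theta\sin^2a\,da,\qquad\Psi(\theta)=\frac{\theta+J(\theta)}{(3\theta)^{1/3}\sin^2\theta}.
\]
Appendix~\ref{app:outputs} shows that $\Psi$ decreases strictly to a unique minimum at a point $\theta^*$. Numerically, $\theta^*\approx1.146$, $\Psi(\theta^*)\approx1.222$ and $(\theta^{*2}/3)^{1/3}\approx0.759$.

\begin{thm}\label{thm:outputs}
The function $\ell^*(\epsilon)$ is continuous. For every integer $N\ge2$, there is a nonempty open interval of budgets on which $N$ is the least number of outputs that attains $V_\infty(\epsilon)$ with a shared seed. As $\epsilon\to\infty$,
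\[
\ell^*(\epsilon)\sim(\theta^{*2}/3)^{1/3}e^{\epsilon/3},\qquad V_\infty(\epsilon)\sim\Psi(\theta^*)e^{-2\epsilon/3}.
\]
If $N$ and $\epsilon$ both tend to infinity, at any relative rate, then
\[
V_N(\epsilon)\sim e^{-2\epsilon/3}\,\Psi\Big(\min\big\{\theta^*,\sqrt{3N^3e^{-\epsilon}}\big\}\Big).
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:outputs}.\end{proof}

The variance formula in~\cite{zhao} shows that \texttt{PM-OPT} has worst-case variance asymptotic to $2^{2/3}e^{-2\epsilon/3}$. This is about $30\%$ above the optimum.

\subsection{The Best Three-Output Mechanism for $\epsilon\ge4$}

We now carry out the certification in a case with two interacting links. Let $\ell=3$, so that $\lambda=(e^\epsilon-1)/(e^\epsilon+2)$, and put $\kappa=(4-\lambda)/(2+\lambda)$. For a parameter $w$, define
\begin{gather*}
D=\kappa e^w+e^{-w},\qquad E=\kappa e^{2w}+1-2w,\\
g=\kappa e^{2w}-4w-e^{-2w}/\kappa,\\
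X=D/\kappa+\tfrac12\big(ge^\lambda-(1+1/\kappa)e^{-\lambda}\big).
\end{gather*}

\begin{thm}\label{thm:three}
For every $\epsilon\ge4$, the equation
\begin{multline}\label{eq:w}
(1+1/\kappa)\big(D(\lambda-w)-e^{-w}+e^{-\lambda}\big)\\=(\kappa-1)e^w+2e^{-w}
\end{multline}
has a root $w\in(0.63,\lambda)$. For any such root,
\[
V_3(\epsilon)=2\delta+\frac{e^{-\lambda}}{\lambda X}>V_4(\epsilon).
\]
The optimal decoder is $q(t+i)=\hat y_i(z)/X$, where $z=\lambda(2t-1)$ and
\[
\begin{array}{c|cc}
&z\le-w&|z|\le w\\ \hline
\hat y_0&-D/\kappa-ge^{-z}&-(E+2z)e^{-z}\\
\hat y_1&-D/\kappa+(1+1/\kappa)e^z&2\sinh z\\
\hat y_2&D&(E-2z)e^z
\end{array}
\]
and $\hat y_i(z)=-\hat y_{2-i}(-z)$ for $z\ge w$.
\end{thm}
\begin{proof}See Appendix~\ref{app:three}.\end{proof}

At $\epsilon=4$ we get $w\approx0.689$ and $V_3\approx0.153$. For comparison, \texttt{Three-Outputs}, which uses no seed, has worst-case variance about $0.318$, and \texttt{PM-SUB} has about $0.167$.

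\section{Conclusion}\label{sec:conc}

At every privacy budget, the least worst-case variance of an unbiased LDP report on an interval is attained by a decoder with finitely many elementary pieces. The same holds for every number of outputs when a seed is shared. We have not bounded the number of pieces in terms of $\epsilon$. We have also not shown that $\ell^*(\epsilon)$ is monotone, so we do not know whether the budgets that need exactly $N$ outputs form a single interval. Both questions, and the case of several attributes, are left for future work.

\appendix

\subsection{\textbf{Proof of Lemma~\ref{lem:env}}}\label{app:env}

Let $\mu$ be the least measure above all $Q_x$. That is, $\mu(B)=\sup\sum_jQ_{x_j}(B_j)$ over finite measurable partitions of $B$ and choices of inputs. Privacy gives $e^{-\epsilon}\mu\le Q_x\le\mu$. The $Q_x$ are not all equal, so $1<\mu(\mathbb R)<e^\epsilon$. Hence $\lambda(1+\delta)\nu=\mu$ defines an envelope of some size $\ell>1$.

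For an $N$-output mechanism, fix finitely many inputs and a seed. Let $m_i$ be the largest probability of symbol $i$ among these inputs. An input that attains $m_i$ shows that
\[
m_i+e^{-\epsilon}\sum_{i'\ne i}m_{i'}\le1.
\]
Summing over $i$ gives $\sum_im_i\le(1+\delta)N/(1+\delta N)$. After averaging over the seed, the same bound holds for $\mu(\mathbb R)=(1+\delta)\lambda\ell$. Thus $\ell\le N$. \hfill$\blacksquare$

\subsection{\textbf{Proof of Lemma~\ref{lem:dom}}}\label{app:dom}

The lower bound in~\eqref{eq:env} gives $q\in L^2$. Also, $Q_x$ is the image under $q$ of a density $\lambda(\delta+\chi)$ with $0\le\chi\le1$ and $\int\chi=1$. Since $q$ is nondecreasing, $\int\chi q$ lies between $\int\one_0q$ and $\int\one_{\ell-1}q$. So $x(s)=x$ for some $s$, and $\chi-\one_s$ is orthogonal to $1$ and $q$.

If $s=0$, the nonnegative function $(\chi-\one_0)(q-q(1))$ has integral zero. The two laws then differ at most at one point, so they agree. The case $s=\ell-1$ is the same.

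Otherwise, let $L$ be the affine function that agrees with $\psi$ at $q(s)$ and $q(s+1)$. If these points coincide, take a supporting line. Then $(\chi-\one_s)\,(\psi(q)-L(q))\ge0$ pointwise, and integration gives the inequality. If equality holds for $\psi(y)=y^2$, the two laws differ by a signed measure on $\{q(s),q(s+1)\}$ with zero mass and zero mean. Such a measure vanishes. \hfill$\blacksquare$

\subsection{\textbf{Proof of Lemma~\ref{lem:fixed}}}\label{app:fixed}

A multiple of $\operatorname{sign}(u-\ell/2)$ is a decoder, so $v(\ell)<\infty$. Convexity in $\lambda\ell$ follows by mixing mechanisms.

The \emph{reflection} of a mechanism runs it on $-x$ and negates the report. Mixing a mechanism equally with its reflection makes the envelope symmetric and does not increase $\MV$. By Lemma~\ref{lem:dom}, there is therefore a minimizing sequence of odd nondecreasing decoders. It is bounded in $L^2$ by~\eqref{eq:V}. By Helly's theorem, a subsequence converges almost everywhere, and hence in $L^1$. The limit $q$ is an odd nondecreasing decoder. By Fatou's lemma, $V(s)\le v(\ell)$ whenever $|x(s)|<1$.

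Take any odd nondecreasing decoder with this last property, and let $s_+$ be the least $s$ with $x(s)=1$. Suppose $s_+<\ell-1$. Replace $q$ by zero outside $[\ell-1-s_+,s_++1]$. On $[\ell-1-s_+,s_+]$, this preserves $x$ and lowers $V$ by a positive constant, by~\eqref{eq:V}. That contradicts the definition of $v(\ell)$. So $s_+=\ell-1$ and $\max_sV(s)\le v(\ell)$.

Every odd $q$ with $x(\ell-1)=1$ is a decoder, so it has $\max_sV(s)\ge v(\ell)$. By~\eqref{eq:V}, this maximum is a strictly convex function of $q$. This proves the claims about $q_\ell$.

Finally let $\ell<2$, and run Algorithm~\ref{alg} with $q_\ell$. Given $n(T)=1$, the seed is uniform on $(\ell-1,1)$ and the report has mean zero. Let $a=\mathbb P[n(T)=2]\in(0,1)$. Condition on $n(T)=2$ and multiply the report by $a$. The result is unbiased and has an envelope of size $2$. Its second moment at each input is at most $a$ times the old one, so $v(2)\le a\,v(\ell)$. \hfill$\blacksquare$

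\subsection{\textbf{Proof of Lemma~\ref{lem:system}}}\label{app:system}

\emph{Step 1: multipliers.} On the Hilbert space of odd functions, $V(s)$ is convex and differentiable in $q$. Its gradient is the odd part of $2\lambda[(\delta+\one_s)q-x(s)\one_s]$, which is norm-continuous in $s$. So the subgradients of $\max_sV(s)$ are the averages of these gradients over probability measures $\pi$ on the contact set. We may take $\pi$ symmetric, because $V(s)=V(\ell-1-s)$.

Lagrange's condition at $q_\ell$ is now~\eqref{S2}, with some constant in place of $v/2$. Multiplying by $\lambda q$ and integrating shows that the constant is $v/2$. Conversely, \eqref{S2} says that $q$ minimizes $\int V\,d\pi$ subject to $x(\ell-1)=1$. With~\eqref{S1}, this forces $q=q_\ell$ and $v=v(\ell)$.

By~\eqref{S2}, $q$ is bounded. The two end windows have means $\pm1/\lambda$, so $\int q^2\ge2/\lambda^2$. Hence~\eqref{eq:V} gives
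\begin{equation}\label{eq:vlow}
v\ge V(0)\ge2\delta/\lambda+\delta\ell>\max\{4\delta,\delta\ell\}.
\end{equation}

\emph{Step 2: the jumps.} Let $p_0=\pi(\{0\})\le1/2$. Suppose $q$ is continuous at $1$, with value $y$. Then $-1/\lambda\le y\le0$ and $x(1)\ge\lambda y\ge y$. Comparing the one-sided limits of~\eqref{S2} at $1$ gives
\[
v/2\le\pi(\{1\})(y-x(1))-p_0(y+1)\le\delta\ell/2.
\]
This contradicts~\eqref{eq:vlow}. So $q$ jumps at $1$, and by oddness at $\ell-1$.

\emph{Step 3: interior contact points.} Let $0<s<\ell-1$ be a contact point. If $q$ were constant on $(s,s+1)$, then~\eqref{eq:V} and $|x(s)|<1$ would give $V(s)<V(0)$. Hence $r(s\pm)>0$. Since $V$ is maximal at $s$, \eqref{eq:der} gives $\xi(s-)\ge0\ge\xi(s+)$. But $q$ only jumps upward. So $q$ is continuous at $s$ and $s+1$, and $\xi(s)=0$. This proves (b).

\emph{Step 4: regularity.} By~\eqref{S2}, a jump of $q$ at $u\notin\{1,\ell-1\}$ requires an interior atom of $\pi$ at $u$ or $u-1$. Step 3 excludes such a jump. Away from $1$ and $\ell-1$, we may thus differentiate~\eqref{S2} in the sense of measures. Using (b),
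\[
W\,dq=r(u)\,\pi(du)+r(u-1)\,\pi(du-1).
\]
For interior contact points $s\le s'$, this and $\xi(s)=\xi(s')=0$ give
\begin{align*}
\int_{[s,s']}r\,d\pi&\le(1+\delta)(q(s')-q(s))\\
&\le2(1+\delta)(x(s')-x(s))\le4\int_s^{s'}r.
\end{align*}
So $\pi$ has a density $\rho\le4$ in the interior. Now~\eqref{eq:ode} and (a) follow.

\emph{Step 5: $p_0>0$.} Suppose $p_0=0$, and let $\alpha=\min\operatorname{supp}\pi$. If $\alpha\ge1$, then $\ell>2$ and~\eqref{S2} gives $q(1+)=0$. So $q=0$ on $(1,\ell-1)$, and~\eqref{eq:ode} gives $\rho=0$ there. Then $\pi=0$, which is impossible.

Thus $\alpha<1$, and $q(\alpha+)=-v/(2\delta)<-2$ by~\eqref{S2} and~\eqref{eq:vlow}. Contact points accumulate at $\alpha$ from the right, so $\xi(\alpha+)=0$. It follows that $q((\alpha+1)+)>0$, and hence $\alpha+1\ge\ell/2$. By symmetry, $\operatorname{supp}\pi\subset[\ell/2-1,\ell/2]$.

Put $\Pi(s)=\pi([0,s])$. At almost every $s$ with $\rho(s)>0$, we have $\rho(s\pm1)=0$ and $\xi'(s)=0$. By~\eqref{eq:ode}, this means
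\[
\rho(s)\Big(\frac1{\delta+\Pi(s)}+\frac1{\delta+1-\Pi(s)}\Big)=4\lambda.
\]
Integrating over $\{\rho>0\}$, a set of measure at most one, gives $2\epsilon\le4\lambda\le4\tanh(\epsilon/2)$. This is false.

\emph{Step 6: uniqueness of $\pi$.} The identity $(\delta+p_0)q(0+)=-p_0-v/2$ determines $p_0$, because $v\ne2\delta$. The difference $\tilde\rho$ of two admissible densities vanishes off the contact set and satisfies
\[
r(u)\tilde\rho(u)=q'(u)\int_{u-1}^u\tilde\rho-r(u-1)\tilde\rho(u-1).
\]
By Steps 2 and 3 and compactness, $r$ is bounded away from zero on the interior contact points. Gronwall's inequality on successive unit intervals gives $\tilde\rho=0$. \hfill$\blacksquare$

\subsection{\textbf{Proof of Lemma~\ref{lem:slope}}}\label{app:slope}

\emph{Continuity.} Along a convergent sequence of parameters, $v$ is bounded, as the sign decoder shows. By~\eqref{S2}, so is $q$. Along a subsequence, $v$ and $p_0$ converge, $q$ converges almost everywhere, and $\rho$ converges weakly$^*$ in $L^\infty$. The limit solves the optimality system, whose solution is unique. Every quantity in~\eqref{eq:Gamma} passes to this limit.

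\emph{A dual function.} Fix $\ell$, and put
\[
a_0=\frac{-b_0}{\delta+p_0},\quad a_1=\frac{-b_0-b_1}{\delta+p_0+p_1},\quad a_2=\frac{-b_1}{\delta+p_1}.
\]
By~\eqref{S2}, $a_0=q(0+)$ and $a_1=q(1-)$. Also $a_2=q(1+)$ if $\ell>2$, and $a_2=0$ if $\ell=2$. Thus $a_0\le a_1<a_2\le0$. Choose $b\in(a_1,a_2)$ with
\[
(\delta+p_0+p_1)(b-a_1)^2=(\delta+p_1)(a_2-b)^2.
\]
Let $F(y)=p_0(y+1)^2+v(y+1)-\beta$, where $\beta$ makes $F(b)=0$. Since $F'(a_0)=-2\delta a_0>0$, $F$ is negative on $[a_0,b)$ and positive on $(b,\infty)$. At an interior contact point, put
\[
f_s(y)=(y-x(s))^2-r(s)^2=(y-q(s))(y-q(s+1)).
\]
With $\Lambda(a)=\delta a+\min\{a,0\}$, define the even function
\[
G(y)=\int\Lambda(f_s(y))\rho(s)\,ds+\Lambda(F(y))+\Lambda(F(-y)).
\]
It is locally Lipschitz, and for almost every $y<0$,
\begin{multline*}
\tfrac12G'(y)=\delta y+\int_{q(s)<y<q(s+1)}(y-x(s))\rho(s)\,ds\\+(p_0y+b_0)\one\{F(y)<0\}.
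\end{multline*}
By~\eqref{S2}, this vanishes almost everywhere on the range of $q$. For $y<a_0$ it equals $\delta y$ or $(\delta+p_0)(y-a_0)$, and both are negative. It equals $(\delta+p_0+p_1)(y-a_1)$ on $(a_1,b)$, and $(\delta+p_1)(y-a_2)$ on $(b,a_2)$. The choice of $b$ gives $G(a_1)=G(a_2)$. So $G$ has a minimum value $\gamma$, which it takes on the range of $q$ and at $a_0,a_1,a_2$.

\emph{The lower bound.} Let $Q$ have an envelope $\nu'$ of size $\ell'$. By~\eqref{eq:env}, $\int f\,dQ_x\ge\lambda'\int\Lambda(f)\,d\nu'$ for every quadratic $f$. Apply this to $f_s$ at input $x(s)$, to $F(y)$ at input $-1$, and to $F(-y)$ at input $1$. With $B=\int r^2\rho+2\beta$, summation gives
\[
\MV(Q)-B\ge\lambda'\int G\,d\nu'\ge\lambda'\ell'\gamma.
\]
For the window mechanism of $q_\ell$, each step is an equality, so $v-B=\lambda\ell\gamma$. Since $\lambda'\ell'-\lambda\ell=\lambda\lambda'(\ell'-\ell)$, it remains to show that $\lambda\gamma=\Gamma(\ell)$.

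We have $\int f_s(y)\rho\,ds+F(y)+F(-y)=y^2+\Theta$, where $\Theta=S+v-B=S+\lambda\ell\gamma$. Put $C=\int_0^1f_s(0)\rho\,ds$. Evaluating $G$ at $a_0$, $a_2$ and $a_1$ gives
\begin{align*}
\gamma&=\delta\Theta+F(0)-b_0^2/(\delta+p_0),\\
\gamma&=\delta\Theta+C-b_1^2/(\delta+p_1),\\
\gamma&=\delta\Theta+F(0)+C-(b_0+b_1)^2/(\delta+p_0+p_1).
\end{align*}
Add the first two lines and subtract the third. The result is $\gamma=\Gamma(\ell)+\delta\lambda\ell\gamma$, and $1-\delta\lambda\ell=\lambda$. \hfill$\blacksquare$

\subsection{\textbf{Proof of Lemma~\ref{lem:finite}}}\label{app:finite}

We first prove a general statement.

\begin{lem}\label{lem:zeno}
On an interval $[0,\tau]$, let $z$ be a Lipschitz vector function. Let $h\in C^{1,1}$ and $\rho\in L^\infty$ take values in $[0,\infty)^k$, with $h(0)=h'(0)=0$. Suppose that almost everywhere $h_j\rho_j=0$ for each $j$, and
\[
z'=F(z)+G(z)\rho,\qquad h''=a(z)-M(z)\rho.
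\]
Suppose that $F,G,a,M$ are real analytic near $z(0)$, and that $M_0=M(z(0))$ is symmetric positive definite. Then on some interval $(0,\tau')$, each $h_j$ is either everywhere positive or identically zero.
\end{lem}

\begin{proof}
It suffices to prove the alternative for one index $j$ and to use induction on $k$. Indeed, if $h_j>0$, then $\rho_j=0$ and we delete the index. If $h_j\equiv0$, we solve $h_j''=0$ for $\rho_j$ and substitute. Either way the system keeps its form. The new $M_0$ is a principal submatrix or a Schur complement, so it is symmetric positive definite.

\emph{The leading order.} Almost everywhere on $\{h_j=0\}$ we have $h_j'=h_j''=0$. So $\rho$ is orthogonal to $h$, $h'$ and $h''$. In particular $\rho\cdot M\rho=\rho\cdot a$, which gives $|\rho|\le C|a(z)|$ for small $t$.

Let $z^0$ be the analytic solution of $z'=F(z)$ that starts at $z(0)$. Gronwall's inequality gives
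\[
|z(t)-z^0(t)|\le C\int_0^t|a(z^0)|.
\]
If $a(z^0)\equiv0$, then $z=z^0$, $\rho=0$ and $h=0$, and we are done. Otherwise $a(z^0(t))=t^nb+O(t^{n+1})$ for some $n\ge0$ and $b\ne0$. Then $z-z^0=O(t^{n+1})$ and $\rho=O(t^n)$. With $A=M_0^{-1}$ and $\beta=Ab\ne0$,
\begin{equation}\label{eq:lead}
Ah''=t^n\beta-\rho+O(t^{n+1}).
\end{equation}

\emph{Convergence after rescaling.} Put $m=n+2$, $t=e^\sigma$, $H=t^{-m}h$ and $Z=t^{-n}\rho$. Dots denote derivatives in $\sigma$. The functions $H,\dot H,\ddot H,Z$ are bounded as $\sigma\to-\infty$, and
\begin{equation}\label{eq:H}
A\big(\ddot H+(2m-1)\dot H+m(m-1)H\big)=\beta-Z+O(e^\sigma).
\end{equation}
Since $Z\cdot\dot H=0$, the bounded function
\[
\tfrac12\dot H\cdot A\dot H+\tfrac12m(m-1)H\cdot AH-\beta\cdot H
\]
has derivative $-(2m-1)\dot H\cdot A\dot H+O(e^\sigma)$. So $\dot H$ is square integrable near $-\infty$. It is also Lipschitz, so it tends to zero.

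Let $H(\sigma_i)\to H^*$ with $\sigma_i\to-\infty$. Integrating~\eqref{eq:H} over $[\sigma_i,\sigma_i+1]$ gives, in the limit,
\[
m(m-1)AH^*=\beta-Z^*.
\]
Here $Z^*\ge0$, and $Z_j^*=0$ whenever $H_j^*>0$. Principal submatrices of $A$ are invertible, so $H^*$ is determined by its support. The set of limit points of $H$ is thus finite. It is also connected, so $H\to H^*$.

\emph{Deciding one index.} If some $H_j^*>0$, then $h_j(t)>0$ for small $t>0$. Otherwise $H^*=0$ and $\beta=Z^*\ge0$. Put $\varphi=\beta\cdot h\ge0$ and $d=t^n\beta-\rho$. By~\eqref{eq:lead} and $\rho\cdot h''=0$,
\[
t^n\varphi''=d\cdot h''\ge c|d|^2-Ct^{n+1}|d|
\]
for some $c>0$. Where $\varphi>0$, some $j$ has $\beta_j>0$ and $\rho_j=0$, so $|d|\ge c't^n$. For small $t$, this gives $\varphi''\ge c''t^n$ almost everywhere on $\{\varphi>0\}$, with $c''>0$. On $\{\varphi=0\}$, $\varphi''=0$ almost everywhere.

Hence $\varphi$ is convex near $0$. It is therefore either zero or positive on a whole interval $(0,\tau')$. If it is positive, integration gives $\varphi\ge c''t^m/(m(m-1))$, which contradicts $H^*=0$. So $h_j\equiv0$ near $0$ for every $j$ with $\beta_j>0$.
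\end{proof}

We apply this to~\eqref{eq:chain}, which uses only Lemma~\ref{lem:system}. Fix $t_0\in[0,1)$. Just to the right of $t_0$, $n(t)$ is constant and $z=(y_i,W_i,x_j)$ is Lipschitz. Put $h_j(t)=v-V(t+j-1)\ge0$. Then $h_j\rho_j=0$, and $h_j'=-4\lambda r_j\xi_j$ is a polynomial in $z$.

If $h_j(t_0)$ and $h_j'(t_0+)$ are not both zero, then $h_j>0$ and $\rho_j=0$ just to the right of $t_0$. Discard these indices. For the others, $r_j(t_0+)>0$ by Lemma~\ref{lem:system}(a) and (b), and so $\xi_j(t_0+)=0$.

Since $W_i\ge\delta$, equations~\eqref{eq:chain} have the analytic form required by Lemma~\ref{lem:zeno}. The matrix $M_0$ is given by
\[
\tilde\rho\cdot M_0\rho=2\lambda\sum_i\frac{(r_i\tilde\rho_i+r_{i+1}\tilde\rho_{i+1})(r_i\rho_i+r_{i+1}\rho_{i+1})}{W_i}.
\]
It is symmetric. It is positive definite because the first nonzero $\rho_j$ contributes a positive term at $i=j-1$. So on a one-sided neighborhood of $t_0$, each link is always or never in contact. Reversing time gives the same to the left of each $t_0\in(0,1]$. Compactness of $[0,1]$ completes the proof. \hfill$\blacksquare$

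\subsection{\textbf{Proof of Lemma~\ref{lem:form}}}\label{app:form}

On a maximal run, $\rho_0=\rho_{k+1}=0$ and $x_j=(y_{j-1}+y_j)/2$. The equation for $x_j'$ becomes
\begin{equation}\label{eq:lin}
(y_{j-1}+y_j)'=2\lambda(y_j-y_{j-1}).
\end{equation}
Let $A_j=\sum_{i<j}W_i$ and $C_j=\sum_{i<j}W_iy_i$. The other equations in~\eqref{eq:chain} are equivalent to
\[
A_j'=\rho_j,\qquad C_j'=x_j\rho_j\qquad(1\le j\le k),
\]
together with the constancy of $\overline W=A_{k+1}$ and $C_{k+1}$. Define
\[
\eta_i=\sum_{l<i}W_l(y_i-y_l).
\]
Then $\eta_j-\eta_{j-1}=2r_jA_j$ and $\eta_{j-1}+\eta_j=2(A_jx_j-C_j)$. Hence
\[
(\eta_{j-1}+\eta_j)'=2\lambda(\eta_j-\eta_{j-1})+2(x_jA_j'-C_j').
\]
The last term vanishes, so $\eta$ also satisfies the linear equations~\eqref{eq:lin}. Since $\eta_0=0$, induction gives $\eta_i=\overline WP_ie^{2\lambda t}$ with $P_i$ as in~\eqref{eq:rec}.

Put $c=C_{k+1}/\overline W$. The functions $y_i-c-\eta_i/\overline W$ satisfy~\eqref{eq:lin} and vanish for $i=k$. Downward induction shows that they equal $R_ie^{-2\lambda t}$. This proves~\eqref{eq:form}, and $\eta_j-\eta_{j-1}=2r_jA_j$ is~\eqref{eq:weights}.

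Conversely, \eqref{eq:form}--\eqref{eq:weights} imply~\eqref{eq:lin} and $\eta_i=\overline WP_ie^{2\lambda t}$. The last display then gives $C_j'=x_jA_j'$. Finally, $C_{k+1}=\overline Wy_k-\eta_k=\overline Wc$ is constant. \hfill$\blacksquare$

\subsection{\textbf{Proof of Lemma~\ref{lem:unique}}}\label{app:unique}

Let $Q^0$ be the window mechanism of $q_{\ell_0}$, and let $Q^1$ be the other mechanism. Mix $Q^0$, $Q^1$ and the reflection of $Q^1$ with weights $1/2,1/4,1/4$. The mixture $\overline Q$ has a symmetric envelope $\nu$ of size $\ell\le N$, and $\MV(\overline Q)\le v(\ell_0)$. By Lemmas~\ref{lem:dom} and~\ref{lem:fixed}, $\ell\ge2$, $v(\ell)=v(\ell_0)$, and $\nu$ is the image of Lebesgue measure under $q=q_\ell$.

By Lemmas~\ref{lem:finite} and~\ref{lem:form}, the density $\rho$ for this $\ell$ is analytic on each of finitely many pieces. So its support is a finite union of intervals. Let $\Sigma$ consist of their interiors and the points $0,\ell-1$. Then $\pi(\Sigma)=1$. All points of $\Sigma$ are contact points, because $p_0>0$.

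\emph{Reduction to finitely many atoms.} Let $s\in\Sigma$. At input $x(s)$, Lemma~\ref{lem:dom} shows that $\overline Q$ equals the window law. It follows that $Q^0$ and $Q^1$ both have variance $v$ there. No level set of $q$ is split by the window, apart from null sets. For interior $s$, this holds because $q$ is strictly increasing near $s$ and $s+1$. For the end windows it holds because of the jumps.

With $B_s=q((s,s+1))$, the mixture thus meets the upper bound in~\eqref{eq:env} on $B_s$ and the lower bound elsewhere. Each component must then meet its own bounds in the same way. Hence $\Delta=\lambda_1\nu_1-\lambda_0\nu_0$ satisfies
\begin{equation}\label{eq:mom}
\int_{B_s}y^m\,d\Delta=-\delta\int y^m\,d\Delta\quad(s\in\Sigma,\ m=0,1,2).
\end{equation}
Write $\Delta=f\nu$, where $f$ is bounded. The left side is $\int_s^{s+1}f(q)q^m$. Differentiate it in $s$ for $m=0,1$. Since $q(s)<q(s+1)$, we get $f(q(s))=f(q(s+1))=0$ for almost every $s\in\Sigma$. Outside $\Sigma\cup(\Sigma+1)$, $q$ takes finitely many values, by~\eqref{eq:ode}. So $\Delta$ consists of finitely many nonzero atoms.

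\emph{Counting.} As $s$ increases through $\Sigma$, the set of atoms of $\Delta$ in $B_s$ takes successive values $I_0,\dots,I_n$, with $I_{j-1}\ne I_j$. A nonzero signed measure that annihilates all quadratics has at least four atoms. So by~\eqref{eq:mom}, any two of these sets that differ do so in at least four atoms.

Two atoms that lie in exactly the same sets $I_j$ lie in the same windows of $\Sigma$. By~\eqref{S2}, they are then equal. Let $M$ be the number of atoms that lie in some $I_j$. Each of them does so for an interval of indices $j_-\le j\le j_+$. Both $j_-$ and $j_+$ are nondecreasing in the position of the atom, so $j_-+j_+$ is strictly increasing. Thus $M\le2n+1$. Counting entries and exits gives
\begin{equation}\label{eq:count}
4n\le\sum_{j=1}^n|I_{j-1}\triangle I_j|=2M-|I_0|-|I_n|.
\end{equation}

The sets $I_0$ and $I_n$ are disjoint, because $\ell\ge2$. If one of them is nonempty, then $|I_0|+|I_n|\ge4$, and~\eqref{eq:count} gives $4n\le4n-2$. So both are empty. If $M>0$, then $2\le j_-+j_+\le2n-2$, so $M\le2n-3$. This again contradicts~\eqref{eq:count}.

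Hence $M=0$, and $\Delta$ has at most one atom. By~\eqref{eq:mom} with $m=0$, its total mass is zero. So $\Delta=0$. Comparing masses gives $\ell_1=\ell_0$, and then $\nu_1=\nu_0$. \hfill$\blacksquare$

\subsection{\textbf{Proof of Theorem~\ref{thm:outputs}}}\label{app:outputs}

\emph{The shape of $\Psi$.} Put $K(\theta)=(1+\sin^2\theta)/(1+J(\theta)/\theta)$. Then
\[
\theta\Psi'/\Psi=K-1/3-2\theta\cot\theta.
\]
For $\theta\le3/4$ this is negative, since $K<1.47$ and $2\theta\cot\theta>1.6$. For $\theta\ge3/4$ it is strictly increasing, since $K'\le\sin2\theta\le1$ and $(-2\theta\cot\theta)'>4\theta/3$. At $\pi/2$ it equals $1$. So it changes sign exactly once, at $\theta^*$.

\emph{Upper bound.} Put $\theta=\sqrt{3\delta\ell^3}$ and $\phi=\lambda q$. Then $x(s)=\int_s^{s+1}\phi$, and~\eqref{eq:V} reads
\begin{equation}\label{eq:Vphi}
V(s)=\frac{\var_s(\phi)}\lambda+\frac{\theta^2}{3\ell^2}\Big(x(s)^2+\frac1{\lambda\ell}\int_0^\ell\phi^2\Big).
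\end{equation}
Take $\phi(u)=c\sin(\theta(2u/\ell-1))/\sin\theta$, where $c=1+O(1/\ell)$ makes $x(\ell-1)=1$. Taylor expansion gives, uniformly for $0<\theta\le\pi/2$,
\begin{equation}\label{eq:upper}
v(\ell)\le\big(1+O(\ell^{-1})\big)\frac{\theta(\theta+J(\theta))}{3\ell^2\sin^2\theta}.
\end{equation}
The last fraction equals $\delta^{2/3}\Psi(\theta)$.

\emph{Two estimates.} Now let $\phi=\lambda q_\ell$. If $|s-s'|\le1/2$, comparing both window means with the mean on their overlap gives $|x(s)-x(s')|\le3\sqrt v$. Hence
\begin{equation}\label{eq:crude}
v\ge1/(9\ell^2),\qquad 1-6\sqrt v\le\phi((\ell-1)-)\le1.
\end{equation}
Next,
\[
\var_s(\phi)=\int_0^1\!\!\int_0^{1-b}\big(\phi(s+a+b)-\phi(s+a)\big)^2da\,db.
\]
By monotonicity, the integral of the unsquared difference over $s\in[s_1,s_2]$ is at least $b\,(\phi(s_2)-\phi(s_1+1))$. Cauchy--Schwarz and $\int_0^1(1-b)b^2db=1/12$ give
\begin{equation}\label{eq:twelve}
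\int_{s_1}^{s_2}\var_s(\phi)\,ds\ge\frac{(\phi(s_2)-\phi(s_1+1))_+^2}{12(s_2-s_1)}.
\end{equation}

\emph{Lower bound.} Consider a sequence with $\ell\to\infty$, $\theta\to\theta_0<\infty$ and $\ell^2v\to L<\infty$. Along a subsequence, $\phi(\ell(1+w)/2)$ converges on $(-1,1)$ to an odd nondecreasing function $f(w)$. Integrate $V\le v$ over intervals, and use~\eqref{eq:Vphi}, \eqref{eq:twelve} and Fatou's lemma. This shows that $f$ is Lipschitz and that, with $m=\int_0^1f^2$,
\[
f'^2+\theta_0^2(f^2+m)\le3L\quad\text{almost everywhere.}
\]
Taking $s_2=\ell-1$ in~\eqref{eq:twelve} and using~\eqref{eq:crude} gives $f(1-)=1$.

If $\theta_0=0$, then $L\ge1/3$, which matches~\eqref{eq:upper}. Otherwise we can write $3L=\theta_0^2(m+1/\sin^2\alpha)$ with $0<\alpha\le\pi/2$. The function $\arcsin(f\sin\alpha)$ is $\theta_0$-Lipschitz and rises from $0$ to $\alpha$ on $[0,1]$. So $\alpha\le\theta_0$ and $m\ge J(\alpha)/(\theta_0\sin^2\alpha)$. Therefore
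\begin{equation}\label{eq:lower}
\lim\frac v{\delta^{2/3}}\ge\frac{\theta_0+J(\alpha)}{(3\theta_0)^{1/3}\sin^2\alpha}\ge\Psi(\alpha).
\end{equation}
The middle expression is strictly increasing in $\theta_0\ge\alpha$, so the last inequality is strict unless $\theta_0=\alpha$.

\emph{Asymptotics.} Let $\epsilon\to\infty$ and $\ell=\ell^*$. By~\eqref{eq:upper} at $\theta^*$, $v\le(\Psi(\theta^*)+o(1))\delta^{2/3}$. Together with $v>\delta\ell$ and~\eqref{eq:crude}, this keeps $\theta$ in a compact subset of $(0,\infty)$. Then~\eqref{eq:lower} forces $\alpha=\theta_0=\theta^*$ along every convergent subsequence. Since $\delta\sim e^{-\epsilon}$, the formulas for $\ell^*$ and $V_\infty$ follow.

If $N\ge\ell^*$, then $V_N=V_\infty$. If $N<\ell^*$, take $\ell=N$. Every limit has $\theta_0\le\theta^*$. So either $\theta_0=0$, or $\Psi(\alpha)\ge\Psi(\theta_0)$ in~\eqref{eq:lower}. In both cases the lower bound matches~\eqref{eq:upper}.

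\emph{The ranges.} The function $v$ is jointly continuous, exceeds $\delta\ell$, and has a unique minimizer in $\ell$. So $\ell^*(\epsilon)$ is continuous. By~\cite[Theorem 3.1 and Remark 4.3]{park}, a two-output mechanism attains $V_\infty(\epsilon)$ for $\epsilon\le\epsilon_0$. So $\ell^*=2$ there. Since $\ell^*\to\infty$, it lies in $(N-1,N)$ on some open interval for each $N\ge3$. Now apply Theorem~\ref{thm:main}(iv). \hfill$\blacksquare$

\subsection{\textbf{Proof of Theorem~\ref{thm:three}}}\label{app:three}

\emph{The root.} For $\epsilon\ge4$ we have $0.946<\lambda<1$ and $1<\kappa<1.037$. At $w=0.63$, the left side of~\eqref{eq:w} is at least
\[
1.964\big(2.41(\lambda-0.63)-0.533+e^{-\lambda}\big)>1.2,
\]
while the right side is below $1.14$. At $w=\lambda$, the left side is zero and the right side is positive. So a root exists in $(0.63,\lambda)$. On this interval $e^{2w}\ge1+4w$. It follows that
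\begin{equation}\label{eq:num}
\begin{gathered}
E\ge2+2w,\qquad0.7<g<3.7,\\
(1-1/\kappa)D^2<0.41.
\end{gathered}
\end{equation}
The two columns of the table agree at $z=-w$. By~\eqref{eq:num}, each $\hat y_i$ is nondecreasing and $\hat y_0<\hat y_1<\hat y_2$.

\emph{Condition~\eqref{S1}.} Link 2 satisfies~\eqref{eq:lin} for $z\ge-w$, and link 1 satisfies it for $z\le w$. Work first with the unscaled function $\hat y$. Oddness gives $x(1)=0$, so at $z=-w$ we have $2x_2=\int_{-\lambda}^{-w}(\hat y_2-\hat y_1)\,dz$. This is the left side of~\eqref{eq:w}, and the right side is $\hat y_1+\hat y_2$. Hence $\xi_2=0$ for $z\ge-w$. By symmetry $\xi_1=0$ for $z\le w$.

In particular $x(0)=-X$, so $X>0$ and division by $X$ gives the normalization $x(2)=1$. For $z<-w$,
\[
d\xi_2/dz=\big(\hat y_1-(1-1/\kappa)D/2\big)/X<0.
\]
So $\xi_2>0$ there, and $V$ increases. Thus $V$ equals its maximum $v$ on link 2 for $z\ge-w$, and on link 1 for $z\le w$.

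\emph{The measure $\pi$.} Put $\omega=\lambda(\delta+1/2)=1/(1+\kappa)$. Define
\[
\lambda W_0=\frac{e^z}{\hat y_1-\hat y_0}\ \ (z\le w),\qquad\lambda W_0=\omega\ \ (z\ge w),
\]
and let $W_2(z)=W_0(-z)$ and $W_1=1/\lambda-W_0-W_2$. These functions are continuous. They are the weights~\eqref{eq:weights} of the runs in the table, so~\eqref{eq:chain} holds by Lemma~\ref{lem:form}. In particular $W_0'=W_0y_0'/r_1\ge0$. At $t=0$,
\[
\lambda W_0\ge1/(ge^2+2)>0.03>(1-\lambda)/3=\lambda\delta.
\]
So $\pi([0,t])=W_0(t)-\delta$ and symmetry define a probability measure on the contact set.

By~\eqref{eq:chain}, $Wq-\int_{[u-1,u]}x\,d\pi$ is constant on each unit interval. It is also odd. As in Step 1 of Appendix~\ref{app:system}, its value on the last interval is $v/2$. So~\eqref{S2} holds, and $v=v(3)$. Evaluating~\eqref{S2} at $u=0+$ gives
\[
v/2=\delta+W(0+)r(0+)=\delta+e^{-\lambda}/(2\lambda X).
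\]

\emph{The sign of $\Gamma(3)$.} By~\eqref{eq:chain} and $\xi_j\rho_j=0$, the sum $\sum_iW_iy_i^2$ is constant in $t$. Since $S=\lambda\int Wq^2$, this sum equals $S/\lambda$. Evaluating it for $z<-w$ gives
\[
X^2S-D^2=g-(1-1/\kappa)D^2>0,
\]
by~\eqref{eq:num}. The three fractions in~\eqref{eq:Gamma} are the values of $Wq^2$ at $0+$, $1+$ and $1-$. By symmetry, the last equals the value at $2+$, which is $\omega D^2/(\lambda X^2)$. Using $1-\lambda\delta=2\omega$, we obtain
\[
\lambda\Gamma(3)=2\omega\,(D^2/X^2-S)<0.
\]
So $\ell^*>3$. Theorem~\ref{thm:main} gives $V_3(\epsilon)=v(3)$. Since $v$ is strictly decreasing on $[2,\ell^*]$, we also have $V_4(\epsilon)<V_3(\epsilon)$. \hfill$\blacksquare$

\end{document}
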